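# Learning Logarithmic-Depth Trees without a Weak Learner when Gaussian Classes Admit a Linear Tree with Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the partition problem of extreme multiclass classification: efficiently finding a shallow tree that routes each example to one of $k$ labels. Boosting analyses assume that good splits are supplied, whereas we construct them. Suppose that each class is a Gaussian in $\mathbb R^d$ with covariance at most the identity, or more generally satisfies the same log-Sobolev inequality. Suppose also that an unknown linear tree of depth $D$ classifies all but an $\epsilon_0$ fraction of the examples with margin $R$. If $R/\ln D\to\infty$, then for every fixed $\epsilon$ we learn a tree of depth $O(\log k)$, with $k^{1+o(1)}$ nodes and expected error at most $4\epsilon_0+\epsilon$. Its splits are nonlinear. Training and testing take time $d^{O(t)}\log k$ per example, where $t=O(\ln D)$ in general and $t=O(1+\ln D/\ln R)$ once $R\ge\ln^2D$. A variant returns a short list of labels for log-concave classes, with a margin larger by a factor $O(\sqrt{\ln d})$. Finally, under two average-case conjectures, we show that the exponent cannot be reduced to $o(\ln D/\ln R)$, even if the learner may output an arbitrary program.

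## 1 Introduction

When the number of classes $k$ is very large, scoring every class is too slow, and one would like to train and predict with about $\log k$ binary decisions per example. If a suitable tree over the labels is known, its nodes can be trained as binary classifiers (Beygelzimer et al., 2009). The difficulty is to find the tree. A random one performs poorly when the dimension is much smaller than $k$ (Daniely et al., 2012).

Choromanska, Agarwal and Langford (2013) approached this *partition problem* through an objective that rewards pure and balanced splits. Extending Kearns and Mansour (1996), they showed that splits with advantage $\gamma$ reduce the leaf entropy to $\epsilon$ within $k^{O(\ln(1/\epsilon)/\gamma^2)}$ steps. Choromanska and Langford (2015) and Daumé et al. (2017) developed this approach further. Their guarantees assume that a good split is available at every node, and their optimization procedures are not known to find one. This leaves a basic question: if an accurate shallow linear tree exists, can we efficiently learn a comparably fast predictor?

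The closest result is that of Khanna, Padaki and Waingarten (2026), stated for nearest neighbor search. They show that finding the best balanced halfspace is NP-hard. When a perfect balanced tree exists, the marginals are Gaussian-like and $d$ is polylogarithmic, they learn polynomial splits by semidefinite programming and improve on a linear scan by a polylogarithmic factor.

We obtain logarithmic depth and almost linear size. Our assumptions are incomparable with theirs. We require each class to be Gaussian, or log-Sobolev, but place no regularity condition on the mixture. We also require a margin, which they do not. For a tree of polylogarithmic depth, a margin of $\omega(\ln\ln k)$ standard deviations suffices. This can be far below the radius $\sqrt d$ of a class. In that regime the nearest and second nearest class means can be almost equidistant, and generic hashing methods of polynomial size guarantee no polynomial speedup (Andoni et al., 2017). Each of our splits costs $d^{O(t)}$, which is polynomial in $d$ when $R\ge D^{\Omega(1)}$. Training proceeds level by level rather than online.

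We never try to recover the unknown hyperplanes. We relax them to a sum-of-squares pseudo-expectation, as in the clustering algorithms of Hopkins and Li (2018) and Kothari et al. (2018). In degree two this resembles the metric learning of Xing et al. (2002). The relaxed solution directly defines an embedding, which is a version of the Mazur map used for $\ell_p$ spaces by Matoušek (1997) and Kush et al. (2021). We cut this embedding with a random hyperplane, as in Charikar (2002).

Conditioning on such cuts destroys the regularity of the classes, so we cannot analyze the nodes one at a time. Instead we apply the log-Sobolev inequality once, to the entire path. This uses the known fact that such inequalities bound mutual information by Fisher information (see Aras et al., 2019).

## 2 Splitting criterion

### 2.1 Formulation of the objective function

Examples $(x,y)\in\mathbb R^d\times\{1,\dots,k\}$ are drawn from a distribution $\mathcal P$, and $\pi_i$ is the probability of label $i$. We take $d,k,D\ge2$. Running times count arithmetic operations and suppress polynomial factors in the bit length of a coordinate.

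**Definition 1** (Margin Assumption). *There is a binary tree $T^*$ of depth at most $D$, with affine hyperplanes at its internal nodes and labels at its leaves, for which an example is good with probability at least $1-\epsilon_0$. Here $(x,y)$ is good if $x$ reaches a leaf labeled $y$ and has Euclidean distance at least $R$ from every hyperplane on its path.*

The learner knows $D$ and $R$, but nothing else about $T^*$. For example, suppose each class is Gaussian with covariance at most $I$. By a union bound, the assumption holds if each mean reaches the correct leaf with margin $R+\sqrt{2\ln(D/\epsilon_0)}$.

Fix an odd integer $t\ge1$ and put
$$r=2R\,D^{-1/(2t)},\qquad \eta=t/r .$$
Call a linear functional $\Lambda$ on homogeneous polynomials of degree $2t$ in $u\in\mathbb R^d$ *admissible* if
$$\Lambda(\|u\|^{2t})\le1\quad\text{and}\quad\Lambda(f^2)\ge0\ \text{ for every homogeneous } f \text{ of degree } t.$$
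Averaging over any distribution on unit vectors is admissible. Write $q_\Lambda(z)=\Lambda(\langle u,z\rangle^{2t})$.

Consider a node whose examples have distribution $Q$. Our objective is
$$V(\Lambda)=\mathbb E_{x,x'\sim Q}\,\min\left\{1,\ \frac{q_\Lambda(x-x')}{r^{2t}}\right\},$$
where $x$ and $x'$ are independent. Let $e(Q)=1-\max_iQ(y=i)$, and let $b(Q)$ be the probability under $Q$ that an example is not good.

**Lemma 1.** *For every $Q$, some admissible $\Lambda$ has $V(\Lambda)\ge(e(Q)-2b(Q))/4$.*

*Proof.* Write $e=e(Q)$ and $b=b(Q)$. We may assume $e>2b$, so $b<1/2$. Descend $T^*$, always choosing the child that receives the larger mass of good examples.

This path divides the good examples into parts: one for each subtree hanging off the path, and one for the final leaf. A hanging subtree has good mass at most $(1-b)/2$. The good examples in the final leaf share a label, so their mass is at most $1-e$. Two independent examples are therefore both good and in different parts with probability at least
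$$(1-b)\min\{(1-b)/2,\ e-b\}\ \ge\ (e-b)/4.$$

Let $u_1,u_2,\dots$ be the unit normals on the path, and set $\Lambda(f)=D^{-1}\sum_jf(u_j)$. This functional is admissible. Two good examples in different parts lie on opposite sides of a hyperplane that both of them reach. Hence $|\langle u_j,x-x'\rangle|\ge2R$ for some $j$, and $q_\Lambda(x-x')\ge(2R)^{2t}/D=r^{2t}$. $\square$

**Lemma 2.** *Let $\zeta\in(0,1)$. From $O(d^{2t}/\zeta^2)$ independent examples from $Q$, in time $(d^t/\zeta)^{O(1)}$, one can compute an admissible $\Lambda$ with $\mathbb E\,V(\Lambda)\ge\sup V-\zeta$.*

*Proof.* Form $n$ independent differences $z_j=x_j-x_j'$. Maximize $n^{-1}\sum_js_j$ subject to $s_j\le1$, $s_j\le q_\Lambda(z_j)/r^{2t}$ and the admissibility of $\Lambda$. This is a semidefinite program whose moment matrix has order at most $d^t$. The admissible set is bounded, because the first constraint bounds the trace of this matrix. Half the uniform measure on the sphere gives an interior point. So the program can be solved to additive error $\zeta/2$ in the stated time.

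The functions $q_\Lambda$ lie in a linear space of dimension at most $d^{2t}$, so their truncations have pseudo-dimension at most $d^{2t}$. The expected uniform deviation of the empirical objective from $V$ is thus $O(\sqrt{d^{2t}/n})$ (Anthony and Bartlett, 1999). Choose $n$ to make this at most $\zeta/4$. $\square$

### 2.2 From the objective to a split

An admissible $\Lambda$ need not come from a distribution on directions. It does define an inner product $\langle f,f'\rangle=\Lambda(ff')$ on homogeneous polynomials of degree $t$, modulo those of norm zero. Let $\phi(z)$ be the polynomial $\langle u,z\rangle^t$, regarded as a vector in this Euclidean space, and define
$$\psi(z)=\frac{\phi(z)}{\max\{\|\phi(z)\|,\,r^t\}}.$$
Then $\|\psi(z)\|^2=\min\{1,q_\Lambda(z)/r^{2t}\}$. Since $t$ is odd, $\psi(-z)=-\psi(z)$.

**Lemma 3.** *The map $\psi$ is Lipschitz, and $\sum_{i=1}^d\|\partial_i\psi(z)\|^2\le\eta^2$ wherever it is differentiable.*

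*Proof.* Put $s=\max\{q_\Lambda(z)^{1/t},r^2\}$, $A=\langle u,z\rangle^2$ and $B=s\|u\|^2$. We have
$$(t-1)A^t+B^t-tA^{t-1}B=(A-B)^2\sum_{j=0}^{t-2}(j+1)A^jB^{t-2-j}.$$
The right side is a sum of squares. Since $\Lambda(A^t)$ and $\Lambda(B^t)$ are at most $s^t$, it follows that $\Lambda(A^{t-1}B)\le s^t$.

Now $\partial_i\phi(z)=t\,u_i\langle u,z\rangle^{t-1}$, so
$$\sum_i\|\partial_i\phi(z)\|^2=t^2\Lambda(A^{t-1}\|u\|^2)\le t^2s^{t-1}.$$
At $a=\phi(z)$, the map $a\mapsto a/\max\{\|a\|,r^t\}$ has local Lipschitz constant at most $s^{-t/2}$. Hence $\sum_i\|\partial_i\psi\|^2\le t^2/s\le\eta^2$. A locally Lipschitz map with bounded derivative is Lipschitz. $\square$

The procedure $\mathrm{Split}(Q,\zeta)$ computes $\Lambda$ by Lemma 2. It then independently draws a point $c$ from $Q$, a standard Gaussian vector $g$, and $\theta\sim N(0,1)$. It returns
$$F(x)=\langle g,\psi(x-c)\rangle-\theta,\qquad h(x)=\operatorname{sign}F(x).$$
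Evaluating $F$ takes time $d^{O(t)}$.

## 3 Purity and balancing factors

Following Choromanska et al. (2013), the balancing factor of $h$ is $\beta=Q(h=1)$. The purity factor is the average over classes of $\min\{P_i,1-P_i\}$, where $P_i=Q(h=1\mid y=i)$. Both are controlled by the probability of separating two points.

Fix $\Lambda$ and $c$, and let $\Delta=\|\psi(x-c)-\psi(x'-c)\|\le2$. Over the choice of $g$ and $\theta$,
$$\frac{\Delta^2}{4\pi}\ \le\ \Pr\big(h(x)\ne h(x')\big)\ \le\ \frac{\Delta}{\pi}.\tag{1}$$
Indeed, this probability is $1/\pi$ times the angle between $(\psi(x-c),-1)$ and $(\psi(x'-c),-1)$. These vectors have length at most $\sqrt2$ and span a parallelogram of area at least $\Delta$. So the angle is at least $\Delta/2\ge\Delta^2/4$. The segment joining them has length $\Delta$ and stays at distance at least $1$ from the origin, so the angle is at most $\Delta$.

### 3.1 Balancing factor

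**Lemma 4.** *For every $Q$, the output of $\mathrm{Split}(Q,\zeta)$ satisfies*
$$\mathbb E\,[2\beta(1-\beta)]\ \ge\ \frac{e(Q)-2b(Q)-4\zeta}{16\pi}.$$

*Proof.* Fix $\Lambda$, and let $x,x',c$ be independent points from $Q$. Put $m(c)=\mathbb E_x\psi(x-c)$. As $\psi$ is odd, $\mathbb E\,m(c)=0$ and $\mathbb E_c\psi(x-c)=-m(x)$. Expanding a square gives
$$0\le\mathbb E\|\psi(x-c)-m(c)+m(x)\|^2=V(\Lambda)-2\,\mathbb E\|m(c)\|^2.$$
Consequently
$$\mathbb E\,\Delta^2=2V(\Lambda)-2\,\mathbb E\|m(c)\|^2\ge V(\Lambda).$$
The quantity $2\beta(1-\beta)$ is the probability that $h$ separates $x$ and $x'$. By (1), its expectation is at least $V(\Lambda)/(4\pi)$. Now apply Lemmas 1 and 2. $\square$

### 3.2 Purity factor

**Definition 2.** *A class with a density is Poincaré if $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$ for every bounded Lipschitz $f$. It is log-Sobolev if every such $f$ satisfies*
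$$\operatorname{Ent}(f^2):=\mathbb E[f^2\ln f^2]-\mathbb E[f^2]\ln\mathbb E[f^2]\ \le\ 2\,\mathbb E\|\nabla f\|^2 .$$

Every log-Sobolev class is Poincaré. Every density $e^{-W}$ with $\nabla^2W\succeq I$ is log-Sobolev (Bakry and Émery, 1985). This includes $N(\mu,\Sigma)$ with $0\prec\Sigma\preceq I$. Different classes may have different covariances.

**Lemma 5.** *Fix any admissible $\Lambda$ and any $c$. If $x,x'$ are independent draws from one Poincaré class, then $\Pr(h(x)\ne h(x'))\le\eta/2$. Hence, if all classes of $Q$ are Poincaré, the expected purity factor is at most $\eta/2$.*

*Proof.* Apply the Poincaré inequality to each coordinate of $\psi(\cdot-c)$ and sum. Lemma 3 gives $\mathbb E\Delta^2\le2\eta^2$, so by (1) the probability is at most $\sqrt2\eta/\pi\le\eta/2$. Finally, $\min\{P_i,1-P_i\}\le2P_i(1-P_i)$. $\square$

## 4 Boosting statement

We now grow a complete tree of depth $L$. Lemma 4 applies at every node. Lemma 5 does not, since a class conditioned on reaching a node need not be Poincaré. To control the whole path, we soften the splits.

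Given $F_v$ at node $v$, define
$$\Theta_v(x)=\frac\pi4\Big(1+\operatorname{clip}\big(F_v(x)/\eta\big)\Big),$$
where clip truncates to $[-1,1]$. An example goes right with probability $\sin^2\Theta_v(x)$ and left otherwise, using a fresh coin. This agrees with $\operatorname{sign}F_v(x)$ unless $|F_v(x)|\le\eta$.

Fix $\Lambda$, $c$ and $x$. Given $g$, the bound $1/\sqrt{2\pi}$ on the density of $\theta$ shows that $|F_v(x)|\le\eta$ has probability at most $\eta$. Also $\mathbb E_g\|\nabla F_v(x)\|^2\le\eta^2$ by Lemma 3. Thus, for almost every $x$,
$$\Pr\big(|F_v(x)|\le\eta\big)\le\eta,\qquad \mathbb E\|\nabla\Theta_v(x)\|^2\le\Big(\frac{\pi}{4\eta}\Big)^2\eta^2\cdot\eta=\frac{\pi^2\eta}{16}.\tag{2}$$

Let $w_v$ be the probability that an example reaches $v$, and let $\mathcal P_v$ be its conditional distribution. We obtain $F_v$ from $\mathrm{Split}(\mathcal P_v,\zeta)$ with fresh randomness, ignoring nodes of weight zero. Let $Z$ be the leaf reached, and put
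$$e_j=\sum_{v\text{ at depth }j}w_v\,e(\mathcal P_v).$$
This is the error of the best labeling of level $j$, so it is nonincreasing in $j$. Entropies below are in nats and are computed for a fixed tree. Their expectations are over the tree.

**Lemma 6.** *If every class is log-Sobolev, then $\mathbb E\,H(Z\mid y)\le2\eta L$.*

*Proof.* Given $x$, the path is independent of $y$. Therefore
$$H(Z\mid y)=H(Z\mid x)+I(Z;x\mid y).$$
A routing decision is random only when $|F_v(x)|\le\eta$, so (2) gives $\mathbb E\,H(Z\mid x)\le\eta L\ln2$.

Let $f_v(x)$ be the square root of the probability that $x$ reaches $v$. This function is bounded and Lipschitz. At the children of $v$ it becomes $f_v\sin\Theta_v$ and $f_v\cos\Theta_v$, and almost everywhere
$$\|\nabla(f_v\sin\Theta_v)\|^2+\|\nabla(f_v\cos\Theta_v)\|^2=\|\nabla f_v\|^2+f_v^2\|\nabla\Theta_v\|^2.$$
Summing over the tree gives
$$\sum_{v\text{ leaf}}\|\nabla f_v\|^2=\sum_{v\text{ internal}}f_v^2\|\nabla\Theta_v\|^2.$$
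The function $f_v$ is determined before $g$ and $\theta$ are drawn at $v$, and the values $f_v^2$ sum to one on each level. By (2), the right side has expectation at most $\pi^2\eta L/16$.

For each class $i$, the log-Sobolev inequality of its original, unconditioned distribution yields
$$I(Z;x\mid y=i)=\sum_{v\text{ leaf}}\operatorname{Ent}_i(f_v^2)\le2\,\mathbb E_{x\mid y=i}\sum_{v\text{ leaf}}\|\nabla f_v\|^2.$$
Hence $\mathbb E\,H(Z\mid y)\le(\ln2+\pi^2/8)\eta L\le2\eta L$. $\square$

Lemma 6 limits the entropy of the path:
$$\mathbb E\,H(Z)\le H(y)+\mathbb E\,H(Z\mid y)\le\ln k+2\eta L.\tag{3}$$

On the other hand, the path keeps gaining entropy while the labels remain mixed. Let $\beta_v$ be the probability of going right at $v$. Its binary entropy is at least $2\beta_v(1-\beta_v)$, the probability that two independent examples at $v$ are routed differently. By (2), softening reduces the expectation of this probability by at most $2\eta$.

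On each level, $\sum_vw_vb(\mathcal P_v)\le\epsilon_0$. The chain rule and Lemma 4 now give
$$\mathbb E\,H(Z)\ge\sum_{j=0}^{L-1}\left(\frac{\mathbb E\,e_j-2\epsilon_0-4\zeta}{16\pi}-2\eta\right).\tag{4}$$
Comparing (3) with (4), and using $e_j\ge e_L$, proves the following theorem.

**Theorem 1.** *Under the Margin Assumption, if every class is log-Sobolev, then*
$$\mathbb E\,e_L\le2\epsilon_0+4\zeta+16\pi\left(\frac{\ln k}{L}+4\eta\right).$$

## 5 Algorithm

The complete tree has $2^L$ leaves, but Lemma 6 implies that each class mostly uses few of them. We therefore expand only the nodes that receive enough examples. For $\epsilon\in(0,1)$ set
$$\zeta=\frac{\epsilon}{40},\qquad L=\left\lceil\frac{1000\ln k}{\epsilon}\right\rceil,\qquad\kappa=\frac{\epsilon}{8k}\,e^{-16\eta L/\epsilon}.$$
Let $n$ be the larger of the sample size of Split and $\lceil4\ln(4(L+1)/\epsilon)\rceil$.

**Algorithm 1** Tree training

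```
create the root
for j = 0, ..., L do
    draw ⌈2n/κ⌉ fresh examples and route them through the soft splits
    foreach node v at depth j do
        if fewer than n examples reach v
            make v a leaf with an arbitrary label      (v is "starved")
        else if j < L
            compute F_v by running Split on the first n of them
            create the two children of v
        else
            make v a leaf with the label of the first of them
foreach internal node v do
    draw U_v uniformly from [0,1]
    at test time, send x right if and only if sin²Θ_v(x) > U_v
```

The output is a deterministic tree. Each split thresholds $F_v$, and each example follows a single path.

**Theorem 2.** *Suppose the Margin Assumption holds, every class is log-Sobolev, and $\eta=tD^{1/(2t)}/(2R)\le\epsilon/4000$. Then Algorithm 1 outputs a tree with expected error at most $4\epsilon_0+\epsilon$, depth $O(\epsilon^{-1}\ln k)$, and*
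$$k^{1+O(\eta/\epsilon^2)}\cdot O(\epsilon^{-2}\ln k)$$
*nodes. It uses $k^{1+O(\eta/\epsilon^2)}(d^t\epsilon^{-1}\ln k)^{O(1)}$ examples. The prediction time and the amortized training time per example are $(d^t/\epsilon)^{O(1)}\ln k$.*

*Proof.* At most $O(1/\kappa)$ nodes are expanded on each level. Together with Lemma 2, this gives the bounds on size, samples and time.

For every $x$, the variables $U_v$ produce the same distribution of paths as fresh coins. So it suffices to bound the expected error under soft routing.

For the analysis, complete the tree at and below each starved node, using independent samples from the corresponding distributions $\mathcal P_v$. Given which training examples reach a node $v$, those examples are independent draws from $\mathcal P_v$. The completed tree therefore has the distribution studied in Section 4.

A leaf labeled by one random example has expected error $1-\sum_i\mathcal P_v(y=i)^2\le2e(\mathcal P_v)$. By Theorem 1, the expected error of the completed tree is at most
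$$2\left(2\epsilon_0+\frac\epsilon{10}+\frac{32\pi\epsilon}{1000}\right)\le4\epsilon_0+\frac\epsilon2 .$$
It remains to show that a test example meets a starved node with probability at most $\epsilon/2$.

We have $w_Z\ge\pi_y\Pr(Z\mid y)$. The event $\pi_y<\epsilon/(8k)$ has probability at most $\epsilon/8$. By Lemma 6 and Markov's inequality, so does the event $-\ln\Pr(Z\mid y)>16\eta L/\epsilon$. Outside these two events, every node on the path has weight at least $\kappa$.

A node of the actual tree with weight at least $\kappa$ expects at least $2n$ examples. By the Chernoff bound, it is starved with probability at most $e^{-n/4}$, given the earlier levels. The expected total weight of such starved nodes is at most $(L+1)e^{-n/4}\le\epsilon/4$. $\square$

**Corollary 1.** *Fix $\epsilon$. Suppose the Margin Assumption holds, the classes are log-Sobolev, and $R/\ln D\to\infty$ as $k\to\infty$. Then Algorithm 1 achieves expected error at most $4\epsilon_0+\epsilon$, depth $O(\ln k)$ and $k^{1+o(1)}$ nodes, in time $d^{O(t)}\ln k$ per example with $t=O(\ln D)$. If $R\ge\ln^2D$, one can take $t=O(1+\ln D/\ln R)$.*

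*Proof.* Taking the least odd $t\ge\ln D$ gives $\eta\le t/R\to0$. If $R\ge\ln^2D$, take the least odd $t\ge\ln D/\ln R$. Then $\eta\le t/(2\sqrt R)\le1/(2\ln R)+1/\sqrt R\to0$. $\square$

In particular, suppose $D$ is polylogarithmic, $R=\omega(\ln\ln k)$ and $d=k^{o(1/\ln\ln k)}$. Then total training takes time $k^{1+o(1)}$ and prediction takes time $k^{o(1)}$.

### 5.1 Log-concave classes

A log-concave distribution with covariance at most $I$ satisfies $\operatorname{Var}f\le O(\ln d)\,\mathbb E\|\nabla f\|^2$ (Klartag, 2023). Such classes become Poincaré after rescaling, which divides the margin by $O(\sqrt{\ln d})$. They need not be log-Sobolev. For them we partition the labels and search several paths, in the spirit of multi-probe hashing (Panigrahy, 2006). Let $H_2$ denote binary entropy.

**Theorem 3.** *Suppose each class is Poincaré, can be sampled, and has at least $7/8$ of its mass good for $T^*$. Let $\eta\le\min\{\epsilon/2,10^{-3}\}$. In time $d^{O(t)}k\ln k$ one can build a tree and a search procedure that returns a list of labels after visiting $k^{O(H_2(\eta/\epsilon))}\cdot O(\ln k)$ nodes, with at most one label per node. For each class, the list contains the true label with probability at least $1-\epsilon-1/k$ over training and the test example.*

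*Proof.* Place all labels at the root. At a node with label set $S$, where $|S|\ge2$, run $\mathrm{Split}(Q,1/32)$ on the uniform mixture $Q$ of the original classes in $S$. Send each label to the side that $h$ assigns to one fresh example of that label. Stop at singletons or at depth $L=\lceil1500\ln k\rceil$.

Here $e(Q)\ge1/2$ and $b(Q)\le1/8$. By Lemma 4, two examples from $Q$ are separated with probability at least $1/(128\pi)$. Pairs with equal labels contribute at most $\eta/4$ by Lemma 5. Thus the expected number of unseparated pairs of distinct labels is multiplied by at most $0.998$ on each level. With probability at least $1-1/k$, all labels end in singletons.

Given $x$, follow every path that disagrees with the splits $h_v(x)$ at most $\eta L/\epsilon$ times, and list the singleton leaves reached. Since $\eta/\epsilon\le1/2$, this visits at most $(L+1)e^{LH_2(\eta/\epsilon)}$ nodes.

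At each node on the true label's path, $x$ and the example that routed this label are independent draws from the same class, independent of the split. By Lemma 5, the expected number of disagreements is at most $\eta L/2$. Markov's inequality completes the proof. $\square$

When $\eta/\epsilon\to0$, the list has $k^{o(1)}$ labels. Any one-against-all classifier can be restricted to this list at a cost of at most $\epsilon+1/k$ in expected accuracy.

## 6 A lower bound on the exponent

We now give evidence that the factor $d^{O(\ln D/\ln R)}$ belongs to the problem itself. Fix an integer $s\ge2$ and constants $a,\gamma\in(0,1)$. Set
$$N=\lceil k^a\rceil,\quad D=\lceil\ln^3k\rceil,\quad d=ND,\quad R=(\ln k)^{1/(s+1)},\quad\epsilon_0=De^{-R^2/2}.\tag{5}$$
Then $\epsilon_0\to0$ and $\ln D/\ln R\to3(s+1)$, so Corollary 1 applies with $t=O(s)$. We use two average-case problems.

*Random near neighbor search.* Preprocess independent points $\mu_1,\dots,\mu_k\sim N(0,\gamma^2I_d)$. Then, given $x\sim N(\mu_y,I_d)$ for a uniform $y$, find $y$.

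*Hidden direction detection.* Put $M=6R/\gamma$ and $\alpha=M^{-s-1}$, and let $\varphi$ be the standard Gaussian density. Define
$$A=\varphi\,\mathbb 1_{[-M/3,M/3]}+\alpha\,\mathbb 1_{[M,M+1]}+p\,\mathbb 1_{[-1,1]},$$
where $p$ is the polynomial of degree at most $s$ for which the moments of orders $0,\dots,s$ agree with those of $\varphi$. The required corrections tend to zero and $s$ is fixed, so $p\to0$ uniformly on $[-1,1]$. Hence $A$ is a density for large $k$. This construction follows Diakonikolas et al. (2017, 2018).

The task is to distinguish samples of $N(0,I_N)$ from samples that have law $A$ along an unknown unit vector and are independently standard Gaussian in its orthogonal complement.

**Theorem 4.** *Fix $C\ge2$ and $\delta>0$. Suppose a learner runs in time $k^C$ on every uniform mixture of $k$ unit-covariance Gaussians satisfying the Margin Assumption with parameters (5). Suppose it outputs a program, with arbitrary stored tables, that predicts in time $k^{1-\delta}$ with expected accuracy at least $1/2$. Then for every $\gamma\in(0,1)$ there are two algorithms such that, for every large $k$, at least one of the following holds.*

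1. *The first solves random near neighbor search with preprocessing time $k^{C+o(1)}$, query time $k^{1-\delta}$ and success probability at least $1/4$.*
2. *The second solves hidden direction detection in time $k^{C+o(1)}$ with probability at least $2/3$.*

*Proof.* Divide the coordinates into $D$ blocks of size $N$. In a *null* block, the $k$ class means are $\gamma$ times independent standard Gaussian vectors. In a *planted* block, they are $\gamma$ times independent hidden direction samples, with a uniformly random direction $u_j$ for that block.

Suppose all blocks are planted. Each projection $\langle u_j,\mu_i\rangle$ is either at most $2R$ or at least $6R$. The second case has probability $\alpha=\Theta(1/\ln k)$. Two classes fall in the same case in every block with probability
$$(1-2\alpha(1-\alpha))^D=e^{-\Omega(\ln^2k)}.$$
So with probability $1-o(1)$, testing the hyperplanes $\langle u_j,x\rangle=4R$ in order sends all means to different leaves, with margin $2R$. A Gaussian tail bound then gives the Margin Assumption with parameters (5).

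Let $a_j$ be the learner's expected accuracy when the first $j$ blocks are planted and the rest are null, with both time limits enforced. We have shown that $a_D\ge1/2-o(1)$. If $a_0\ge1/4$, running the learner on examples generated from the given points proves the first statement.

Otherwise, choose $j$ uniformly from $\{1,\dots,D\}$. Generate planted blocks before $j$ and null blocks after $j$. Fill block $j$ with $k$ fresh challenge samples, multiplied by $\gamma$ and by a common uniformly random rotation. Run the learner and test its output on one fresh example.

The success probabilities of this experiment under the two hypotheses differ by $(a_D-a_0)/D\ge(1/4-o(1))/D$. Repeat it $O(D^2)$ times on challenge data and on self-generated Gaussian data, and compare the success rates. This proves the second statement. $\square$

The two conjectures we use say that neither outcome is possible for suitable parameters.

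**Conjecture 1.** *For all $a,C,\delta$ there is $\g>0$, written $\gamma$ above, for which no algorithm achieves the first outcome for infinitely many $k$.*

**Conjecture 2.** *There is an absolute $c>0$ such that, for all fixed $s,a,\gamma$, no algorithm solves hidden direction detection in time $N^{cs}$ for infinitely many $k$.*

Andoni et al. (2017) prove the analogue of Conjecture 1 for hashing-based data structures on random Boolean instances. Diakonikolas et al. (2017) prove the analogue of Conjecture 2 for statistical query algorithms. Neither is proved for general algorithms.

**Corollary 2.** *Assume both conjectures, and let $f(s)=o(s)$. No learner achieves expected accuracy $1/2$, training time $k^2d^{f(s)}$ and prediction time $d^{f(s)}\ln k$ on the instances of Theorem 4 for all $s$ and $a$.*

*Proof.* Choose $s$ large and $a=4/(cs)$. Then $d^{f(s)}\le k^{1/3}$ for large $k$, while $N^{cs}\ge k^4$. Apply Theorem 4 with $C=3$, $\delta=1/2$ and the $\gamma$ of Conjecture 1. One of its two outcomes holds for infinitely many $k$, contradicting the corresponding conjecture. $\square$

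## References

Andoni, A., Laarhoven, T., Razenshteyn, I., and Waingarten, E. (2017). Optimal hashing-based time-space trade-offs for approximate near neighbors. In *SODA*.

Anthony, M. and Bartlett, P. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

Aras, E., Lee, K.-Y., Pananjady, A., and Courtade, T. (2019). A family of Bayesian Cramér-Rao bounds, and inequalities for log-concave priors. In *ISIT*.

Bakry, D. and Émery, M. (1985). Diffusions hypercontractives. In *Séminaire de Probabilités XIX*.

Beygelzimer, A., Langford, J., and Ravikumar, P. (2009). Error-correcting tournaments. In *ALT*.

Charikar, M. (2002). Similarity estimation techniques from rounding algorithms. In *STOC*.

Choromanska, A., Agarwal, A., and Langford, J. (2013). Extreme multi class classification. In *NIPS Workshop on Extreme Classification*.

Choromanska, A. and Langford, J. (2015). Logarithmic time online multiclass prediction. In *NIPS*.

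Daniely, A., Sabato, S., and Shalev-Shwartz, S. (2012). Multiclass learning approaches: A theoretical comparison with implications. In *NIPS*.

Daumé III, H., Karampatziakis, N., Langford, J., and Mineiro, P. (2017). Logarithmic time one-against-some. In *ICML*.

Diakonikolas, I., Kane, D., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*.

Diakonikolas, I., Kane, D., and Stewart, A. (2018). List-decodable robust mean estimation and learning mixtures of spherical Gaussians. In *STOC*.

Hopkins, S. and Li, J. (2018). Mixture models, robustness, and sum of squares proofs. In *STOC*.

Kearns, M. and Mansour, Y. (1996). On the boosting ability of top-down decision tree learning algorithms. In *STOC*.

Khanna, S., Padaki, A., and Waingarten, E. (2026). Learning partition trees for nearest neighbor search. arXiv:2607.09909.

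Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*.

Kothari, P., Steinhardt, J., and Steurer, D. (2018). Robust moment estimation and improved clustering via sum of squares. In *STOC*.

Kush, D., Nikolov, A., and Tang, H. (2021). Near neighbor search via efficient average distortion embeddings. In *SoCG*.

Matoušek, J. (1997). On embedding expanders into $\ell_p$ spaces. *Israel Journal of Mathematics*, 102:189–197.

Panigrahy, R. (2006). Entropy based nearest neighbor search in high dimensions. In *SODA*.

Xing, E., Ng, A., Jordan, M., and Russell, S. (2002). Distance metric learning, with application to clustering with side-information. In *NIPS*.
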